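# The exact detection boundary of local empirical likelihood screening with cross-validated bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local independence screening ranks $p$ explanatory variables by the suprema of kernel-weighted marginal empirical likelihood ratios. Its theory assumes a deterministic bandwidth, whereas its implementation uses cross-validation. We determine, up to constant factors, what it can detect when each bandwidth is chosen by leave-one-out cross-validation. We assume the Epanechnikov kernel, Lipschitz design densities bounded away from zero, a conditionally sub-Gaussian and nondegenerate response, and marginal regression functions of Hölder smoothness $\beta>1/2$.

For $\log n\ll\log p\le c\sqrt n$, the sup-norm signal needed in the worst case is the largest of three explicit rates, one of which is $n^{-\beta/(2\beta+2)}$. For $\log p\ge C\sqrt n$, many independent noise variables receive an infinite statistic. For a narrow bump of given shape, under a uniform design and a fine bandwidth grid, we find the exact constant at which the statistic jumps from logarithmic size to the reciprocal of the bump's width. For $1/2<\beta\le1$, we also show that the worst-case uniform convergence rate of the cross-validated Nadaraya–Watson estimator is exactly $n^{-\beta/(2\beta+2)}$.

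*Key words and phrases:* Cross-validation, empirical likelihood, high-dimensional data, sure independence screening, uniform convergence.

## 1. Introduction

Independence screening reduces a high-dimensional regression problem by examining one explanatory variable at a time. It was introduced for linear models by Fan and Lv (2008), extended to additive models by Fan, Feng and Song (2011), and combined with empirical likelihood by Chang, Tang and Wu (2013). Chang, Tang and Wu (2016), hereafter CTW, localize the marginal empirical likelihood with a kernel and maximize over the location. Their signal is the sup-norm of the marginal regression function, so a variable can be recruited even if it acts only on a short interval.

The theorems of CTW concern one deterministic bandwidth shared by all variables. Their numerical work uses cross-validation, on the ground that it produces bandwidths of the admissible order $n^{-1/5}$. That order belongs to a fixed, nonconstant regression function. In screening, most marginal functions are zero and the others may shrink with $n$. This leaves a basic question open: *which signals, and how many variables, can the cross-validated procedure handle?*

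Existing results on bandwidth selection do not settle it. Cross-validation is asymptotically optimal for quadratic loss [Stone (1984), Härdle and Marron (1985), Li (1987)], and it smooths out irrelevant regressors in fixed dimension [Hall, Li and Racine (2007)]. Bounds that are uniform in the bandwidth [Einmahl and Mason (2005)] control the stochastic error at a selected bandwidth, but not the bias. Eubank and Hart (1992) use a smoothing parameter chosen by risk estimation to test a single null hypothesis. Closest to our setting, Feng, Wu and Stefanski (2018) screen by the bandwidth that a variable favors. Their theory compares two prescribed bandwidths through a penalty involving $\log p$, under an $L_2$ signal condition.

We answer the question for Hölder smoothness $\beta>1/2$, under the conditions of Section 2. There are three contributions.

First, we obtain matching sufficient and necessary signal strengths when $\log n\ll\log p\le c\sqrt n$. CTW assume signals of size $n^{-\kappa}$ with $\kappa<\beta/(2\beta+2)$. With other bandwidth choices this restriction can be relaxed. We show that for the cross-validated procedure, which their theorems do not cover, this very exponent is the true barrier.

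Second, we describe the effect of cross-validation on independent noise variables. For a bounded response and $p$ in the range above, their smallest selected bandwidth has order $1/\log p$. The procedure breaks down at $\log p\asymp\sqrt n$, however strong or smooth the signals are.

Third, for $1/2<\beta\le1$ we find the exact worst-case uniform rate of the cross-validated kernel estimator. Conflicts between global tuning and local accuracy are known in other settings [Cai, Low and Zhao (2007), Arbel, Gayraud and Rousseau (2013)]. The main difficulty here is the upper bound. A missed bump may carry a vanishing fraction of the quadratic risk, so asymptotic optimality for that risk does not exclude it. We exclude it by comparing the selected bandwidth with a weighted average of smaller ones in a negative Sobolev norm.

Section 2 describes the procedure and states the main results. Section 3 treats special models, including univariate regression. Section 4 discusses a remedy and the limits of the results. All proofs are in the Supplement that follows.

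## 2. Main results

### 2.1. Methods

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^p$ and $\mathbb E(Y)=0$. The distribution may depend on $n$. Put $f_j(x)=\mathbb E(Y\mid X_j=x)$, and let $\mathcal M_*$ index the contributing variables. As in the numerical work of CTW, take $K(u)=\frac34(1-u^2)_+$, and write $K_h(u)=h^{-1}K(u/h)$. The local empirical likelihood ratio is
$$
\ell_j(x;h)=-2\log\sup\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_iK_h(X_{ij}-x)Y_i=0\Big\}.
$$
It equals $\infty$ if no strictly positive weights satisfy the constraints.

Let $\hat f_j(x;h)=\sum_iK_h(X_{ij}-x)Y_i/\sum_iK_h(X_{ij}-x)$ be the Nadaraya–Watson estimator, with $0/0=0$. Let $\hat f_{j,-i}$ be its version without observation $i$. We use cross-validation in its standard leave-one-out form,
$$
\mathrm{CV}_j(h)=\sum_{i=1}^n\{Y_i-\hat f_{j,-i}(X_{ij};h)\}^2 .
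$$
The candidate set $\mathcal H$ is any deterministic subset of $[4/n,1]$ that has at most $n$ elements and contains all powers of $2$ in that interval. Let $\hat h_j$ be the smallest minimizer of $\mathrm{CV}_j$ over $\mathcal H$, and define
$$
\hat\ell_j=\sup_{x\in[0,1]}\ell_j(x;\hat h_j),\qquad
\widehat{\mathcal M}_{\gamma}=\{j:\hat\ell_j\ge\gamma\}.
$$
The results are unchanged if $x$ ranges only over the observed values of $X_j$; see the end of the Supplement.

### 2.2. Theoretical properties

Fix $\beta>1/2$ and $L\ge2$. Let $\Sigma(\beta,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last of them being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We use the following conditions.

**(A.1)** $f_j\in\Sigma(\beta,L)$ for $j\in\mathcal M_*$.

**(A.2)** Each $X_j$ has a density $g_j$ on $[0,1]$ with $L^{-1}\le g_j\le L$ and Lipschitz constant at most $L$.

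**(A.3)** For each $j$, $\mathbb E\{\exp(Y^2/L^2)\mid X_j\}\le2$ and $\operatorname{var}(Y\mid X_j)\ge L^{-1}$.

**(A.4)** $|\mathcal M_*|\le n\le p$, and $\|f_j\|_\infty^2\le n^{-1}\log p$ for $j\notin\mathcal M_*$.

**(A.5)** At least $p/2$ variables outside $\mathcal M_*$ are uniformly distributed, and these variables and $Y$ are mutually independent.

Conditions (A.1)–(A.4) involve only the laws of the pairs $(X_j,Y)$. Condition (A.5) is used only for lower bounds. Throughout, $n$ is sufficiently large. Unless stated otherwise, positive constants $c,C,c_1,C_1,\dots$ depend only on $\beta$ and $L$.

We begin with the noncontributing variables.

**Proposition 1.**

(i) *Assume (A.2)–(A.4). There are constants $c_1,C_1$ such that, if $\log p\le c_1\sqrt n$, then with probability at least $1-p^{-2}$,*
$$
\min_{j\notin\mathcal M_*}\hat h_j\ge \frac{c}{\log p},\qquad \max_{j\notin\mathcal M_*}\hat\ell_j< C_1\log p .
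$$

(ii) *Assume (A.3), (A.5), $|Y|\le L$ and $\log n\ll\log p\le\sqrt n$. With probability tending to one, more than $\sqrt p$ indices $j\notin\mathcal M_*$ satisfy $\hat h_j\le C/\log p$ and $\hat\ell_j\ge c\log p$.*

A contributing variable must therefore reach the level $\log p$. The next result shows what happens to a purely local contribution. Fix a Lipschitz function $\phi$ supported in $[-1,1]$, with $\int\phi=0$ and $\|\phi\|_\infty=1$. Define
$$
G(\xi)=\|\phi\|_2^2-\|\phi-K_\xi*\phi\|_2^2,\qquad
\theta_c=\frac{3/5}{\sup_{\xi>0}\xi\,G(\xi)} .
$$
Since $G(0+)>0$ and $G(\xi)\le C\min(1,\xi^{-2})$, we have $0<\theta_c<\infty$.

**Proposition 2.** *Let $X_1$ be uniform and $Y=a\phi\{(X_1-\frac12)/v\}+\varepsilon$, where $\varepsilon$ is independent of $X_1$ and has a fixed sub-Gaussian law with mean $0$ and variance $1$. Suppose that $a,v>0$ satisfy*
$$
a^2\log n\to0,\qquad v\log n\to0,\qquad na^2v^2\to\theta\in(0,\infty).
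$$
*The following hold with probability tending to one, with constants depending on $\phi$, $\theta$ and the law of $\varepsilon$.*

(i) *If $\theta<\theta_c$, then $\hat h_1\ge c/\log n$, $\hat\ell_1\le C\log n$ and $\|\hat f_1(\cdot\,;\hat h_1)\|_\infty=o(a)$.*

(ii) *If $\theta>\theta_c$ and the largest ratio of consecutive elements of $\mathcal H$ tends to one, then $cv\le\hat h_1\le Cv$ and $c/v\le\hat\ell_1\le C/v$.*

In both cases the bandwidth $v$ would give a statistic of order $na^2v\asymp1/v$, which may be a power of $n$. Below $\theta_c$, cross-validation discards this evidence. A bump of height $a$ in $\Sigma(\beta,L)$ can have width $v\asymp a^{1/\beta}$, and then the transition occurs at $a\asymp n^{-\beta/(2\beta+2)}$.

To state the general boundary, put $b=\min(\beta,2)$ and
$$
a_*=\max\left\{n^{-\frac{\beta}{2\beta+2}},\
\Big(\frac{(\log p)^{1+1/(2b)}}{n}\Big)^{\frac{\beta}{2\beta+1}},\
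\Big(\frac{(\log p)^{4}}{n^3}\Big)^{\frac{\beta}{6\beta+2}}\right\}. \tag{2.1}
$$

**Theorem 1.** *Assume (A.1)–(A.4) and $\log p\le c_1\sqrt n$, and let $\gamma_n=C_1\log p$. There is a constant $C_2$ such that, if $\min_{j\in\mathcal M_*}\|f_j\|_\infty\ge C_2a_*$, then*
$$
\mathbb P(\widehat{\mathcal M}_{\gamma_n}=\mathcal M_*)\ge1-2n^{-2}.
$$

In particular, all contributing variables are ranked first. Neither the signal condition nor the dimension condition can be improved by more than a constant factor.

**Theorem 2.**

(i) *Let $\log n\ll\log p\le\sqrt n$. Let $X_1,\dots,X_p$ be independent and uniform, and let $\varepsilon$ be an independent symmetric random sign. There are $c_2>0$ and functions $f=f_n\in\Sigma(\beta,L)$, with $\int f=0$ and $\|f\|_\infty\ge c_2a_*$, such that the model $Y=f(X_1)+\varepsilon$ satisfies (A.1)–(A.5) and*
$$
\mathbb P\big(\#\{j\ge2:\hat\ell_j>\hat\ell_1\}>\sqrt p\,\big)\to1 .
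$$

(ii) *Assume (A.3) and (A.5). There is a constant $C_3$ such that, if $\log p\ge C_3\sqrt n$, then*
$$
\mathbb P\big(\#\{j\notin\mathcal M_*:\hat\ell_j=\infty\}>\sqrt p\,\big)\to1 .
$$

In both parts $\sqrt p$ exceeds every power of $n$. No choice of threshold then yields sure screening with a selected set of polynomial size.

The first term of (2.1) comes from oversmoothing, as in Proposition 2. The other two come from undersmoothing: cross-validation shrinks the window to reduce bias, until the window holds too little evidence to compete with $\log p$. The second term is due to interior bias. The third is due to boundary bias, and it affects the order of $a_*$ only if $\beta>3/2$.

Writing the two theorems in terms of exponents gives the phase diagram.

**Corollary 1.** *Let $p=\lfloor\exp(n^\epsilon)\rfloor$ with $\epsilon>0$. Consider the models satisfying (A.1)–(A.4) and $\min_{j\in\mathcal M_*}\|f_j\|_\infty\ge n^{-\kappa}$, where $\kappa>0$. Put*
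$$
\epsilon_*=\min\Big\{\frac12,\ \frac{2b}{2b+1}\Big(1-2\kappa-\frac\kappa\beta\Big),\ \frac34-\frac{3\kappa}2-\frac{\kappa}{2\beta}\Big\}.
$$
*If $\kappa<\beta/(2\beta+2)$ and $\epsilon<\epsilon_*$, selection is consistent uniformly over these models. If $\kappa>\beta/(2\beta+2)$ or $\epsilon>\epsilon_*$, then for some such models, with probability tending to one, more than $\sqrt p$ noise variables have a statistic at least as large as that of a contributing variable.*

For a bounded response and a deterministic bandwidth, CTW obtain selection consistency when $\log p=o(n^{1-2\kappa-2\kappa/\beta})$. At $\beta=1$ their exponent is $1-4\kappa$, whereas $\epsilon_*=\min(1/2,\,2/3-2\kappa)$. For $\kappa<1/6$, their range therefore does not carry over to cross-validation. For $1/6<\kappa<1/4$, cross-validation handles a larger range than theirs. As $\kappa\uparrow1/4$ it still allows any $\epsilon<1/6$, and for $\kappa>1/4$ it allows no $\epsilon>0$.

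## 3. Applications to some special models

### 3.1. Additive and single-index models

In an additive model $Y=\sum_js_j(X_j)+\varepsilon$ with independent variables and centered components, $f_j=s_j$. Theorem 1 then applies directly to the components. Unlike the $L_2$ conditions of Fan, Feng and Song (2011) and Feng, Wu and Stefanski (2018), its signal condition concerns only the height of each component.

The models in Theorem 2(i) have a single contributing variable, so they are both additive and single-index models. Hence (2.1) is also the exact boundary within either family, subject to (A.1)–(A.4) and $\log n\ll\log p\le c_1\sqrt n$. The failures need no collinearity, interactions or heavy tails.

### 3.2. Univariate nonparametric regression

Consider one explanatory variable and drop the subscript $j$.

**Theorem 3.** *Let $1/2<\beta\le1$. Under (A.2) and (A.3), for every $f\in\Sigma(\beta,L)$,*
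$$
\mathbb P\big\{\|\hat f(\cdot\,;\hat h)-f\|_\infty\le Cn^{-\beta/(2\beta+2)}\big\}\ge1-n^{-3}.
$$
*Conversely, for a uniform design and independent standard normal errors, there are $f_n\in\Sigma(\beta,L)$ for which $\|\hat f(\cdot\,;\hat h)-f_n\|_\infty\ge cn^{-\beta/(2\beta+2)}$ with probability tending to one.*

The rate has no logarithmic factor. For Lipschitz functions it is $n^{-1/4}$. By comparison, the minimax rate is $(\log n/n)^{1/3}$ [Stone (1982)], and combining the $L_2$ optimality of cross-validation with Hölder interpolation gives only $n^{-2/9}$.

## 4. Discussion

The losses found here are caused by the bandwidth selector. They can be avoided by maximizing the statistic over bandwidths, a device used by Horowitz and Spokoiny (2001) and, for empirical likelihood, by Chen and Gao (2007). We record the resulting guarantee as a benchmark.

**Proposition 3.** *Assume (A.1)–(A.4), $|Y|\le L$ and $\log p\le cn$. For a suitable constant $C_0$, let $\ell_j^*$ be the supremum of $\ell_j(x;h)$ over $x\in[0,1]$ and $h\in\mathcal H$ with $nh\ge C_0\log p$. If*
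$$
\min_{j\in\mathcal M_*}\|f_j\|_\infty\ge C(n^{-1}\log p)^{\beta/(2\beta+1)},
$$
*then thresholding $\ell_j^*$ at a suitable multiple of $\log p$ recovers $\mathcal M_*$ with probability at least $1-p^{-2}$.*

We have not treated $\beta\le1/2$, other kernels, or local polynomial smoothers, for which the undersmoothing terms may differ. The boundary (2.1) and the dimension limit are determined only up to constants. An exact constant is obtained only for a bump of given shape.

## Supplement: Proofs

Write $\Lambda=\log p$. When one variable is considered, we drop $j$ and denote the data by $(X_i,Y_i)$.

### S.1. The cross-validation criterion and the likelihood ratio

For $x\in[0,1]$ and $0<h\le1$, define
$$
d_h(x)=\int_0^1K_h(x-y)g(y)\,dy,\qquad T_hf(x)=\frac1{d_h(x)}\int_0^1K_h(x-y)f(y)g(y)\,dy,
$$
$$
B(h)=\int_0^1(f-T_hf)^2g,\qquad R(h)=nB(h)+h^{-1}.
$$
Then $c\le d_h\le L$, and $T_hf$ has Lipschitz constant at most $C\|f\|_\infty/h$. Condition (A.3) implies $\|f\|_\infty\le L$.

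Let $S=S_h$ be the leave-one-out smoothing matrix, so that $S_{ii}=0$ and $\mathrm{CV}(h)=\|\mathbf Y-S\mathbf Y\|^2$. Put $\mathbf f=(f(X_i))_{i\le n}$, $\mathbf e=\mathbf Y-\mathbf f$, $D=S^{\mathrm T}S-S-S^{\mathrm T}$, and
$$
\mathrm{CV}^\circ(h)=\mathrm{CV}(h)-\|\mathbf e\|^2,\quad
V(h)=\sum_{i,l}S_{il}^2\operatorname{var}(Y_l\mid X_l),\quad
\Delta(h)=\sum_i\{(S\mathbf f)_i-T_hf(X_i)\}^2 .
$$
Given $t\in[\log n,n]$, call $h\in\mathcal H$ *regular* if $nh\ge C_0t$, where $C_0$ is a large constant. Let $R_*$ be the minimum of $R$ over regular bandwidths. We shall meet three kinds of regression function:

- **(F1)** $f\in\Sigma(\beta,L)$;
- **(F2)** $\|f\|_\infty^2\le t/n$;
- **(F3)** $f$ vanishes outside an interval of length $O(v)$, and $\|f\|_\infty^2vt\to0$.

**Lemma 1.** *Assume (A.2) and (A.3). With probability at least $1-e^{-3t}$, $\bar Y:=\max_i|Y_i|\le C\sqrt t$ and the following hold.*

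(a) *For all regular $h$, we have $V(h)\le C/h$, $\|\hat f(\cdot\,;h)-T_hf\|_\infty\le C\sqrt{t/(nh)}$, and*
$$
|\mathrm{CV}^\circ(h)-nB(h)-V(h)|\le C\sqrt{\{t+\Delta(h)\}R(h)}+C\{t+\Delta(h)\}. \tag{S.1}
$$
*Under (F1) or (F2), $\Delta(h)\le Ct$. Under (F3), $\Delta(h)\le Ct+o(1/h)$ uniformly in $h$. This part does not use the variance lower bound in (A.3).*

(b) *If one of (F1)–(F3) holds and $R_*+t\le cn/t$, then $\hat h$ is regular and $R(\hat h)\le C(R_*+t)$.*

(c) *For all regular $h$ and all $x$, with $\mu=|T_hf(x)|$,*
$$
\ell(x;h)\le C(nh\mu^2+t)\quad\text{if }\mu\le c,
$$
$$
\ell(x;h)\ge c\,nh\mu\min(\mu,1/\bar Y)\quad\text{if }nh\mu^2\ge Ct .
$$

*Proof.* **Step 1: empirical sums.** Each concentration inequality below is applied with failure probability at most $e^{-20t}$, and there are fewer than $n^6$ applications. The bound on $\bar Y$ follows from (A.3). Bernstein's inequality for intervals with endpoints in $n^{-1}\mathbb Z$ shows that every interval $J$ contains at most $C(n|J|+t)$ design points.

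Write $k_i=K\{(X_i-x)/h\}$. Let $\zeta_i$ be any of $k_i$, $k_i^2$, $k_iY_i$, $k_i^2Y_i^2$ and $\min(k_i^2Y_i^2,1)$. Then $\mathbb E|\zeta_i|^m\le m!\,C^mh$ for all $m\ge1$. Bernstein's inequality gives, for regular $h$,
$$
\sup_x\Big|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|\le C\sqrt{nht}. \tag{S.2}
$$
It suffices here to use a grid of mesh $n^{-4}$, because the sums and their expectations have Lipschitz constant at most $Cn^3$ in $x$.

For large $C_0$, all denominators of the estimators are therefore at least $cnh$. This gives the bound on $\hat f-T_hf$, together with $S_{il}\le C/(nh)$ and $V(h)\le C\|S\|_F^2\le C/h$.

Let $\mathrm{osc}_i$ be the oscillation of $f$ on $[X_i-h,X_i+h]\cap[0,1]$. Given $X_i$, the variables $K\{(X_i-X_l)/h\}\{f(X_l)-T_hf(X_i)\}$, $l\ne i$, are independent and centered. They are bounded by $\mathrm{osc}_i$ and have variance at most $Ch\,\mathrm{osc}_i^2$. Hence
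$$
|(S\mathbf f)_i-T_hf(X_i)|\le C\,\mathrm{osc}_i\sqrt{t/(nh)}. \tag{S.3}
$$
Under (F1), $\mathrm{osc}_i^2\le Ch$, so $\Delta(h)\le Ct$. Under (F3), (S.3) gives $\Delta(h)\le C\|f\|_\infty^2t\{1+O(v/h)\}$. Under (F2), directly $\Delta(h)\le4n\|f\|_\infty^2\le4t$.

Bernstein's inequality also shows that $\sum_i(f-T_hf)^2(X_i)$ is within $C\sqrt{tnB(h)}+Ct$ of $nB(h)$. Consequently,
$$
\big|\,\|\mathbf f-S\mathbf f\|-\sqrt{nB(h)}\,\big|\le C\sqrt{t+\Delta(h)}. \tag{S.4}
$$

**Step 2: the smoothing matrix.** The bounds in this step hold for every $h\in\mathcal H$. Row sums of $S$ are at most one. For column $l$, we use a covering argument of the kind in Stone (1977), and cut $[X_l-h,X_l+h]$ into four cells of length $h/2$. A cell with one design point contributes at most one to the column sum. A cell with $m\ge2$ points contributes at most $mK(0)/\{(m-1)K(1/2)\}\le8/3$. Thus column sums are bounded, and so $\|S\|_{\rm op}\le C$.

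A zero row of $S$ corresponds to a point at distance at least $h$ from all other points. There are at most $1+1/h\le1+n/4$ such rows. Every other row sums to one and has at most $C(nh+t)$ nonzero entries. Therefore
$$
LV(h)\ge\|S\|_F^2\ge c\min(1/h,\,n/t). \tag{S.5}
$$

**Step 3: the criterion.** We have the identity
$$
\mathrm{CV}^\circ(h)=\|\mathbf f-S\mathbf f\|^2+2(\mathbf e-S\mathbf e)^{\mathrm T}(\mathbf f-S\mathbf f)+\mathbf e^{\mathrm T}D\mathbf e .
$$
Given the design, the entries of $\mathbf e$ are independent, centered and uniformly sub-Gaussian. The last term has conditional mean $V(h)$, because $S_{ii}=0$.

For such a vector, the Hanson–Wright inequality [Rudelson and Vershynin (2013), Theorem 1.1] states that $\mathbf e^{\mathrm T}D\mathbf e$ deviates from its mean by more than $y$ with probability at most $2\exp\{-c\min(y^2/\|D\|_F^2,\,y/\|D\|_{\rm op})\}$. Here $\|D\|_{\rm op}\le C$ and $\|D\|_F\le C\|S\|_F$. Adding the sub-Gaussian bound for the linear term gives, for all $h\in\mathcal H$,
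$$
\big|\mathrm{CV}^\circ(h)-\|\mathbf f-S\mathbf f\|^2-V(h)\big|\le C\sqrt t\,(\|\mathbf f-S\mathbf f\|+\|S\|_F)+Ct. \tag{S.6}
$$
With (S.4), this proves (a).

For regular $h$, (S.1) and (S.5) give $cR(h)-Ct\le\mathrm{CV}^\circ(h)\le C\{R(h)+t\}$. For other $h$, (S.5) and (S.6) give $\mathrm{CV}^\circ(h)\ge cn/t-Ct$. These two bounds prove (b).

**Step 4: empirical likelihood.** Put $Z_i=k_iY_i$, $U=\sum_iZ_i$ and $W=\sum_i\min(Z_i^2,1)$. By convex duality [Owen (2001)],
$$
\ell(x;h)=2\sup_\lambda\varphi(\lambda),\qquad \varphi(\lambda)=\sum_i\log(1+\lambda Z_i),
$$
where $\varphi=-\infty$ unless all the arguments are positive. By (S.2), $|U|$ is within $C\sqrt{nht}$ of $nhd_h(x)\mu$, and $\sum_iZ_i^2\le Cnh$. Also $W\ge cnh$, since (A.3) and the Paley–Zygmund inequality give $\mathbb E\{\min(Y^2,1)\mid X\}\ge c$.

The inequality $\log(1+y)\le y-\frac14\min(y^2,1)$ gives $\varphi(\lambda)\le\lambda U-\lambda^2W/4$ for $|\lambda|\le1$. If $\mu$ is small and $C_0$ is large, then $|U|<W/4$, so $\varphi(\pm1)<0=\varphi(0)$. By concavity, the supremum may be restricted to $[-1,1]$. Hence $\ell(x;h)\le2U^2/W$, which is the upper bound in (c).

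If $nh\mu^2\ge Ct$, then $|U|\ge cnh\mu$. Take $\lambda=c'\operatorname{sign}(U)\min(\mu,1/\bar Y)$ with $c'$ small, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This gives the lower bound. ∎

### S.2. A lower bound for the selected bandwidth

**Lemma 2.** *Assume (A.2). Let $f\in\Sigma(\beta,L)$, $a=\|f\|_\infty>0$ and $w=(a/L)^{1/\beta}\le1$. Then $|f|\ge a/2$ on an interval of length $cw$, and*
$$
B(h)\le Ca^2\{(h/w)^{2b}+h^3/w^2\}\qquad\text{for }h\le w .
$$

*Proof.* Rescale any subinterval of length $w$ to $[0,1]$ and divide $f$ by $a$. The resulting function has sup-norm and $\beta$-Hölder seminorm at most one. Its Taylor polynomial is thus bounded on $[0,1]$, and so has bounded coefficients. Hence all its derivatives of order less than $\beta$ are bounded.

It follows that $|f(y)-f(x)|\le Ca(|y-x|/w)^{\min(\beta,1)}$ for $|y-x|\le w$. This proves the first claim, and the second when $\beta\le1$.

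If $\beta>1$, it also follows that $|f'|\le Ca/w$ and $|f(y)-f(x)-f'(x)(y-x)|\le Ca(|y-x|/w)^b$. On $[h,1-h]$, the symmetry of $K$ and (A.2) give
$$
|f-T_hf|\le Ca(h/w)^b+Cah^2/w\le Ca(h/w)^b .
$$
On the remaining set, of length at most $2h$, we have $|f-T_hf|\le Cah/w$. ∎

Define
$$
\mathcal E=na^2w,\qquad h_{\rm in}=w\mathcal E^{-1/(2b+1)},\qquad h_{\rm bd}=w(\mathcal Ew)^{-1/4},\qquad h_0=\min(h_{\rm in},h_{\rm bd}).
$$
The bandwidths $h_{\rm in}$ and $h_{\rm bd}$ solve $na^2(h/w)^{2b}=1/h$ and $na^2h^3/w^2=1/h$, respectively. Put
$$
N=na^2h_0=\min\{\mathcal E^{2b/(2b+1)},\,(n^3a^6w^2)^{1/4}\}. \tag{S.7}
$$
Up to constants, $a_*$ is the smallest $a$ for which $\mathcal Ew\ge1$ and $N\ge\Lambda$.

Suppose that $a$ is at least a fixed multiple of $n^{-\beta/(2\beta+2)}$. Then $\mathcal E$ grows at least like $n^{1/(2\beta+2)}$. Since $\mathcal E=nL^2w^{2\beta+1}$, we have $h_{\rm in}\ge cn^{-1/(2b+1)}$. Moreover, $h_{\rm bd}\ge h_{\rm in}$ if $\beta\le3/2$, and $h_{\rm bd}\ge cn^{-1/4}$ if $\beta\ge1$. Thus, for some $\delta>0$,
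$$
n^{-1/2+\delta}\le h_0\le wn^{-\delta}. \tag{S.8}
$$
Take $t=\log n$. A power of $2$ in $(h_0/2,h_0]$ shows that $R_*\le C/h_0$. By Lemma 1(b), $\hat h$ is regular and
$$
nB(\hat h)+1/\hat h\le C/h_0. \tag{S.9}
$$

### S.3. Cross-validation does not miss a large bump

Write $\widetilde u(\omega)=\int u(x)e^{-i\omega x}\,dx$. Then $\widetilde K(x)=3(\sin x-x\cos x)/x^3$, and
$$
1-\widetilde K(x)\asymp\min(x^2,1),\qquad x^2|\widetilde K(x)|\le C\{1-\widetilde K(x)\}. \tag{S.10}
$$
Let $\Psi=1-(1-\widetilde K)^2$. This function takes negative values, so a fit at one smaller bandwidth need not reduce the squared bias. The next lemma restores positivity by averaging. It is a discrete relative of the condition $K*K(0)<2K(0)$ of Stone (1984).

**Lemma 3.** *There is $\varsigma\in(0,1)$ such that the probability weights $\pi_i\propto2^{-i(1+\varsigma)}$, $i\ge0$, satisfy*
$$
\sum_{i\ge0}\pi_i\Psi(2^{-i}x)\ge\frac{c}{1+x^2}\qquad\text{for all real }x .
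$$

*Proof.* We may take $x\ge0$. Since $0\le1-\widetilde K(x)\le x^2/10$, we have $\Psi(x)\ge1-x^4/100$. This settles the case $x\le3$.

On $[0,4.4]$ we have $\widetilde K\ge0$, and hence $\Psi\ge0$. For $x\ge4.4$ we have $|\widetilde K(x)|\le3\sqrt{1+x^2}/x^3\le3.08/x^2$, and hence $\Psi(x)\ge-7/x^2$.

Let $x>3$ and $x_i=2^{-i}x$, and let $\tau$ be the $x_i$ that lies in $(1.5,3]$. Put $\tau'=4\tau$ if $\tau\le2.2$, and $\tau'=2\tau$ otherwise. Then
$$
\sum_ix_i^{1+\varsigma}\Psi(x_i)\ge\sum_{l\ge0}(2^{-l}\tau)^{1+\varsigma}\Big\{1-\frac{(2^{-l}\tau)^4}{100}\Big\}-7\sum_{l\ge0}(2^l\tau')^{\varsigma-1}.
$$
At $\varsigma=0$, the right side is at least $2\tau-\tau^5/96-14/\tau'$. The function $2\tau-\tau^5/96$ is concave, so it can be bounded below by its values at the endpoints. This gives the lower bound $2.92-2.34$ when $\tau\le2.2$, and $3.46-3.19$ when $\tau>2.2$. Both exceed $1/4$.

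The right side is continuous at $\varsigma=0$, uniformly in $\tau$. It therefore exceeds $1/8$ for some small $\varsigma>0$. Dividing by $x^{1+\varsigma}\le x^2$ completes the proof. ∎

**Lemma 4.** *Assume (A.2). Let $f$ be continuous, $0<k\le1$ and $r=f-T_kf$. Let $A>0$, and let $J\subset[0,1]$ be an interval of length $v\le2k$. Suppose that*
$$
|f(x)-f(y)|\le A\Big(1+\frac{|x-y|}v\Big)\ \text{ for all }x,y,\qquad \|r\|_\infty\le A,\qquad |r|\ge\frac A8\ \text{ on }J. \tag{S.11}
$$
*There are constants $\eta_0,c>0$ such that, for every $0<H\le\eta_0v$,*
$$
\sum_{i\ge0}\pi_i\{B(k)-B(2^{-i}H)\}\ge cA^2v .
$$

*Proof.* On $\mathbb R$, introduce the mutually dual norms
$$
\|y\|_\pm^2=\frac1{2\pi}\int(1+H^2\omega^2)^{\pm1}|\widetilde y(\omega)|^2\,d\omega .
$$
Thus $\|y\|_+^2=\|y\|_2^2+H^2\|y'\|_2^2$, and a unit point mass has $\|\cdot\|_-$ norm $(2H)^{-1/2}$. Extend $g$ continuously to $\mathbb R$ by constants. Multiplication by $g^{\pm1/2}$ is bounded for $\|\cdot\|_+$, uniformly in $H\le1$. By duality, it is also bounded for $\|\cdot\|_-$.

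Put $u=T_kf$ and $\Gamma=A/v$. For $m\le2$, the derivative $K_k^{(m)}$ is a measure of total variation $Ck^{-m}$. The oscillation of $f$ over an interval of length $4k$ is at most $C\Gamma k$. Subtracting a local constant from $f$ and differentiating the ratio that defines $u$, we get
$$
|u^{(m)}|\le C\Gamma k^{1-m}\quad\text{a.e. on }(0,1),\qquad m=1,2.
$$
Extend $u$ continuously by constants, extend $r$ by zero, and set $f=u+r$ on $\mathbb R$. The oscillation bound remains valid. Put $\rho=g^{1/2}r$, so that $B(k)=\|\rho\|_2^2$.

**Step 1: the curvature of the fit is controlled by the residual.** Let $z=u-K_k*f$. This function is continuous and vanishes outside $[-k,1+k]$. Away from the points $0$ and $1$, it satisfies $|z^{(m)}|\le C\Gamma k^{1-m}$ a.e. for $m=0,1,2$.

On $(k,1-k)$ these bounds improve by a factor $k$. Indeed, for any constant $f_0$ we have there
$$
z(x)=\int K_k(x-y)\Big\{\frac{g(y)}{d_k(x)}-1\Big\}\{f(y)-f_0\}\,dy,
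$$
with $|g(y)-d_k(x)|\le Ck$ on the window, $|d_k'|\le C$ and $|d_k''|\le C/k$.

It follows that $\|z\|_2\le C\Gamma k^{3/2}$. Also, $z''$ is the sum of a function of $L_2$ norm at most $C\Gamma k^{-1/2}$ and point masses of size at most $C\Gamma$ at $0$ and $1$. Hence $\|z''\|_-\le C\Gamma H^{-1/2}$.

Now $u''=K_k''*f+z''$ and $f-K_k*f=r+z$. The functions $K_k''*f$ and $r+z$ have compact support. The Fourier transform of the former is that of the latter multiplied by $-\omega^2\widetilde K(k\omega)/\{1-\widetilde K(k\omega)\}$. By (S.10), this multiplier is bounded by $Ck^{-2}$. Therefore
$$
H^2\|u''\|_-\le C(H/k)^2(\|r\|_-+\Gamma k^{3/2})+C\Gamma H^{3/2}\le C\eta_0^2\|\rho\|_-+CA\sqrt H .
$$
For $h\le H$, let $y_h=g^{1/2}(u-K_h*u)$. Since $1-\widetilde K(h\omega)\le CH^2\omega^2/(1+H^2\omega^2)$,
$$
\|y_h\|_+\le CH^2\|u''\|_-\le C\eta_0^2\|\rho\|_-+CA\sqrt H. \tag{S.12}
$$

**Step 2: comparison of biases.** For $h\le H$, consider the two functions
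$$
g^{1/2}(f-T_hf)\mathbf 1_{[0,1]}\qquad\text{and}\qquad \rho-K_h*\rho+y_h .
$$
Both are bounded by $CA$ and vanish outside $[-h,1+h]$. On $[h,1-h]$ their difference is
$$
g^{1/2}(K_h*f-T_hf)+K_h*\rho-g^{1/2}(K_h*r),
$$
which is $O(Ah)$ by (A.2). Their squared $L_2$ norms thus differ by at most $CA^2H$. Expanding the second norm gives
$$
B(k)-B(h)\ge\frac1{2\pi}\int\Psi(h\omega)|\widetilde\rho(\omega)|^2d\omega-4\|\rho\|_-\|y_h\|_+-\|y_h\|_+^2-CA^2H .
$$
Average over $h=2^{-i}H$ with weights $\pi_i$. By Lemma 3 and (S.12), for small $\eta_0$ the average is at least $c\|\rho\|_-^2-CA^2H$.

Finally, $r$ has constant sign on $J$. The tent function $\zeta$ of height one on $J$ satisfies $|\int\rho\zeta|\ge cAv$ and $\|\zeta\|_+^2\le Cv$. Hence $\|\rho\|_-^2\ge cA^2v$. The lemma follows after decreasing $\eta_0$ if necessary. ∎

**Lemma 5.** *Let $f\in\Sigma(\beta,L)$ and $t=\log n$. On the event of Lemma 1, suppose that $\hat h$ is regular and that (S.11) holds with $k=\hat h$ and $n^{-1/3}\le v\le2\hat h$. Then*
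$$
nA^2v\le C\big\{v^{-1}+\sqrt{tR(\hat h)}+t\big\}.
$$

*Proof.* Fix a small constant $\eta\le\eta_0$, and let $H$ be a power of $2$ in $(\eta v/2,\eta v]$. Every $h=2^{-i}H\ge H^2$ belongs to $\mathcal H$ and is regular. For these $h$,
$$
n\{B(\hat h)-B(h)\}\le C\big\{h^{-1}+\sqrt{tR(\hat h)}+t\big\}.
$$
This is trivial if $B(h)\ge B(\hat h)$. Otherwise $R(h)\le R(\hat h)+1/h$, and the bound follows from $\mathrm{CV}(\hat h)\le\mathrm{CV}(h)$ and (S.1).

The remaining indices $i$ have total weight at most $CH$, and for them $B(\hat h)-B(h)\le A^2$. Since $\sum_i\pi_i2^i<\infty$, Lemma 4 gives
$$
cnA^2v\le C\big\{H^{-1}+\sqrt{tR(\hat h)}+t\big\}+C\eta\,nA^2v .
$$
For small $\eta$, the last term is absorbed by the left side. ∎

### S.4. Proofs of Proposition 1(i), Theorem 1 and Proposition 3

*Proof of Proposition 1(i).* For $j\notin\mathcal M_*$, apply Lemma 1 with $t=\Lambda$. Condition (F2) holds, and $R_*\le R(1)\le4\Lambda+1$. If $c_1$ is small, part (b) shows that $\hat h_j$ is regular and $1/\hat h_j\le C\Lambda$. Part (c) gives $\hat\ell_j\le C\Lambda$. The total failure probability is at most $pe^{-3\Lambda}=p^{-2}$. ∎

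*Proof of Theorem 1.* For $j\in\mathcal M_*$, apply Lemma 1 with $t=\log n$. The total failure probability is at most $n^{-2}$. Use the notation of Section S.2. By (2.1) and (S.7), both $\mathcal Ew$ and $N/\Lambda$ exceed any prescribed constant once $C_2$ is large.

We claim that $\|T_{\hat h}f\|_\infty\ge a/4$. Suppose not, and let $J$ be the interval of Lemma 2. Its length $v=cw$ is at least $n^{-1/3}$, because $\beta>1/2$. We must have $v\le2\hat h$, since otherwise $|T_{\hat h}f|\ge a/2$ at the midpoint of $J$. Thus (S.11) holds with $A=2a$. Lemma 5, (S.8) and (S.9) yield
$$
\mathcal E\le\frac Cw+C\sqrt{\frac t{h_0}}
=C\mathcal E\Big\{\frac1{\mathcal Ew}+\Big(\frac{t}{N\mathcal Ew}\Big)^{1/2}\Big\}.
$$
Since $t\le\Lambda$, this is impossible for large $C_2$. The claim follows.

Now $\hat h\ge ch_0$ by (S.9), and Lemma 1(c) gives
$$
\hat\ell_j\ge c\,nh_0a\min(a,t^{-1/2})\ge c\min(N,\,nh_0/t).
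$$
By (S.8), $nh_0/t\gg\sqrt n$. Hence $\hat\ell_j\ge C_1\Lambda$ for large $C_2$. Proposition 1(i) completes the proof. ∎

*Proof of Proposition 3.* Apply Lemma 1 with $t=\Lambda$ to all variables. Part (c) gives $\ell_j^*\le C\Lambda$ for $j\notin\mathcal M_*$.

For $j\in\mathcal M_*$, the signal condition makes $\mathcal E/\Lambda$ as large as we wish. Let $x$ be the midpoint of the interval of Lemma 2, let $v$ be its length, and let $h$ be a power of $2$ in $(v/4,v/2]$. Then $nh\ge c\mathcal E$, so $h$ is regular, and $|T_hf(x)|\ge a/2$. Part (c) gives $\ell_j^*\ge c\mathcal E$. ∎

### S.5. Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Conditions (A.2) and (A.3) hold for a suitable $L$. Take $t=\log n$. Then (F3) holds and $v\gg n^{-1/2}$. Since $\int f=0$ and $K$ is Lipschitz,
$$
\|T_hf\|_\infty\le Ca\min\{1,(v/h)^2\}. \tag{S.13}
$$
It follows that $nB(h)\le C/v$ for all $h$. By Lemma 1(b), $\hat h\ge cv$. For $h\ge cv$, the right side of (S.1) is $o(1/v)$.

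For $h\asymp v$, (S.2) shows that each row of $S$ with $X_i\in[h,1-h]$ has squared norm $\{1+o(1)\}\|K\|_2^2/(nh)$. The other rows contribute $O(1)$ in total. Hence $hV(h)\to\|K\|_2^2=3/5$. For any fixed $M$, uniformly over $h=\xi v\in\mathcal H$ with $c\le\xi\le M$, we obtain
$$
v\,\mathrm{CV}^\circ(\xi v)=\theta\|\phi\|_2^2+\frac3{5\xi}-\theta G(\xi)+o(1). \tag{S.14}
$$
By (S.13), we also have $v\,\mathrm{CV}^\circ(1)=\theta\|\phi\|_2^2+o(1)$.

*Part (ii).* Choose $\xi_0$ with $\theta\xi_0G(\xi_0)>3/5$, decreasing $c$ if needed so that $c<\xi_0$. The grid contains a bandwidth asymptotic to $\xi_0v$. By (S.1) and (S.14), $B(\hat h)\le(1-c)\|f\|_2^2$. Since
$$
B(h)\ge\|f\|_2^2-2\|f\|_1\|T_hf\|_\infty,
$$
we get $\|T_{\hat h}f\|_\infty\ge ca$. Then (S.13) gives $\hat h\le Cv$. As $a\bar Y\to0$, Lemma 1(c) gives $\hat\ell_1\asymp nva^2\asymp1/v$.

*Part (i).* Here
$$
\frac3{5\xi}-\theta G(\xi)\ge\frac3{5\xi}\Big(1-\frac\theta{\theta_c}\Big)>0 .
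$$
Comparison with $h=1$ shows that $\hat h>Mv$ with probability tending to one, for each fixed $M$.

For $h\ge Mv$ we need a finer expansion:
$$
\mathrm{CV}(h)-\|\mathbf Y\|^2=\mathbf e^{\mathrm T}D\mathbf e+2\mathbf e^{\mathrm T}D\mathbf f+\|S\mathbf f\|^2-2\mathbf f^{\mathrm T}S\mathbf f .
$$
The rows and columns of $S$ have norm at most $C(nh)^{-1/2}$, and $\sum_i|f(X_i)|\le Cnva\le C\sqrt n$. Thus $\|S\mathbf f\|$, $\|S^{\mathrm T}\mathbf f\|$ and $\|D\mathbf f\|$ are at most $Ch^{-1/2}$. The concentration bounds used for (S.6) now show that, with probability tending to one,
$$
|\mathbf e^{\mathrm T}D\mathbf e+2\mathbf e^{\mathrm T}D\mathbf f-V(h)|\le C\sqrt{t/h}+Ct
$$
for all these $h$. By (S.3) and (S.13),
$$
|\mathbf f^{\mathrm T}S\mathbf f|\le C\sqrt n\,a\Big\{\frac{v^2}{h^2}+\sqrt{\frac t{nh}}\Big\}\le\frac C{Mh}+C\sqrt{t/h}.
$$
Recall that $V(h)\ge c/h$. For large $M$, it follows that $\mathrm{CV}(h)-\|\mathbf Y\|^2\ge c/h-Ct$, whereas $\mathrm{CV}(1)-\|\mathbf Y\|^2\le Ct$. Hence $\hat h\ge c/t$.

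Finally, Lemma 1, (S.13) and $vt\to0$ give
$$
\hat\ell_1\le C(v^2t^3+t)\le Ct,\qquad
\|\hat f_1(\cdot\,;\hat h)\|_\infty\le Ca(vt)^2+Ct/\sqrt n=o(a). \qquad∎
$$

*Proof of Theorem 3.* Take $t=\log n$. Since $B(h)\le Ch^{2\beta}$, Lemma 1(b) shows that $\hat h$ is regular and $R(\hat h)\le Cn^{1/(2\beta+1)}$. By Lemma 1(a),
$$
\|\hat f(\cdot\,;\hat h)-T_{\hat h}f\|_\infty\le C\sqrt t\,n^{-\beta/(2\beta+1)}=o(n^{-\beta/(2\beta+2)}).
$$
Let $r=f-T_{\hat h}f$ and $A=\|r\|_\infty\le L\hat h^\beta$. We may assume that $A\ge n^{-\beta/(2\beta+2)}$.

Differentiating as in Lemma 4 gives $|(T_{\hat h}f)'|\le C\hat h^{\beta-1}$. Hence $|r(x)-r(y)|\le C|x-y|^\beta$ for $|x-y|\le\hat h$. For a small $c$, condition (S.11) therefore holds on an interval of length $v=cA^{1/\beta}\in[n^{-1/3},\hat h]$. Lemma 5 gives
$$
nA^{2+1/\beta}\le CA^{-1/\beta}+C\sqrt t\,n^{1/(4\beta+2)}\le Cn^{1/(2\beta+2)}.
$$
Thus $A\le Cn^{-\beta/(2\beta+2)}$.

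For the converse, take an infinitely differentiable $\phi$ in Proposition 2, with
$$
a=c'n^{-\beta/(2\beta+2)},\qquad v=C_\phi a^{1/\beta}. \tag{S.15}
$$
For large $C_\phi$, the bump belongs to $\Sigma(\beta,L)$. For small $c'$, we have $\theta=C_\phi^2(c')^{2+2/\beta}<\theta_c$. By Proposition 2(i), the uniform error is then $a\{1+o(1)\}$. ∎

### S.6. Proofs of Proposition 1(ii) and Theorem 2

We produce extreme noise variables by a change of measure that plants a signal while preserving the law of $Y$. Let
$$
q=\mathbb P(Y>0),\qquad m_+=\mathbb E\max(Y,0),\qquad \chi(y)=\mathbf 1(y>0)-q .
$$
By (A.3) and Hölder's inequality, $m_+=\frac12\mathbb E|Y|\ge c$ and $q\ge m_+^2/\mathbb EY^2\ge c$.

Let $P$ be the law of $(X,Y)$ with $X$ uniform and independent of $Y$. For $\psi$ with $\int_0^1\psi=0$ and $-1\le\psi\le1/q$, define $dQ=\{1+\psi(x)\chi(y)\}\,dP$. Then $Q$ is a probability measure with the same marginals as $P$, and its regression function is $f=m_+\psi$. Under $Q$, the sub-Gaussian bound in (A.3) holds with a larger constant. If $|\psi|\le1/2$, so does the variance bound.

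**Lemma 6.** *Assume (A.5) and $p\to\infty$. Suppose that $n\|\psi\|_2^2\le\Lambda/4$, and let $\mathcal A$ be an event with $Q^n(\mathcal A)\to1$. Then, with probability tending to one, the sample $(X_{ij},Y_i)_{i\le n}$ belongs to $\mathcal A$ for more than $\sqrt p$ of the variables in (A.5).*

*Proof.* The Cauchy–Schwarz inequality, applied conditionally on $\mathbf Y$, gives
$$
Q^n(\mathcal A\mid\mathbf Y)^2\le P^n(\mathcal A\mid\mathbf Y)\prod_i\{1+\chi(Y_i)^2\|\psi\|_2^2\}\le p^{1/4}P^n(\mathcal A\mid\mathbf Y).
$$
The law of $\mathbf Y$ is the same under both measures. Hence $P^n(\mathcal A\mid\mathbf Y)\ge p^{-1/4}/4$ with probability tending to one. Given such a $\mathbf Y$, the count is binomial with mean at least $p^{3/4}/8$. Chebyshev's inequality completes the proof. ∎

In the remaining proofs, $t=\log n$.

*Proof of Proposition 1(ii).* Fix $\phi$ as in Proposition 2. For a large constant $\theta$ and a small constant $\eta$, chosen in that order, put
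$$
v=\frac1{\eta\Lambda},\qquad a=\frac{\sqrt\theta}{v\sqrt n}\le\eta\sqrt\theta,\qquad \psi(x)=\frac a{m_+}\,\phi\Big(\frac{x-1/2}v\Big).
$$
For small $\eta$, we have $|\psi|\le1/2$ and $n\|\psi\|_2^2\le C\theta\eta\Lambda\le\Lambda/4$.

Under $Q$, condition (F3) holds, and $nB(h)\le C(\theta/v)(h/v)^2$ for $h\le v$. A power of $2$ comparable to $\theta^{-1/3}v$ shows that $R_*\le C\theta^{1/3}/v$. Since $t=o(1/v)$, Lemma 1(b) gives $R(\hat h)\le C\theta^{1/3}/v$, with $C$ independent of $\theta$ and $\eta$.

If $\|T_{\hat h}f\|_\infty<a/4$, then $nB(\hat h)\ge cna^2v=c\theta/v$, which is impossible for large $\theta$. Thus $\|T_{\hat h}f\|_\infty\ge a/4$, and (S.13) gives $\hat h\le Cv$. We also have $\hat h\ge c\theta^{-1/3}v$. Since $Y$ is bounded, Lemma 1(c) gives $\hat\ell\ge c\theta^{2/3}\eta\Lambda$. These bounds hold with $Q^n$-probability tending to one, so Lemma 6 applies. ∎

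*Proof of Theorem 2(ii).* Let $v=M/\sqrt n$ for a large constant $M$, and let $J=[\frac12,\frac12+v]$. Take $\psi=1/q$ on $J$, $\psi=-1$ on the adjacent interval of length $v/q$ to its right, and $\psi=0$ elsewhere. Under $Q$, every observation with $X_i\in J$ has $Y_i>0$.

The function $f=m_+\psi$ satisfies (F3). It is bounded and piecewise constant with three jumps, so $B(h)\le Ch$. By (S.1), $\mathrm{CV}^\circ(h)\le C\sqrt n$ at a power of $2$ comparable to $n^{-1/2}$.

Now let $h\ge v/4$. Then $T_hf$ has Lipschitz constant at most $C/v$. The function $f$ has a jump of size at least $c$ at $1/2$, and is constant within distance $v$ on either side. Hence $B(h)\ge cv$, and (S.1) gives $\mathrm{CV}^\circ(h)\ge cM\sqrt n$. The constants here do not depend on $M$.

For large $M$, it follows that $\hat h<v/4$ with $Q^n$-probability tending to one. With probability tending to one, the middle half of $J$ also contains a design point. The window around that point is nonempty and contains only positive responses, so $\hat\ell=\infty$.

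Finally, $n\|\psi\|_2^2\le CM\sqrt n\le\Lambda/4$ for large $C_3$. Lemma 6 completes the proof. ∎

*Proof of Theorem 2(i).* Put $a=2c_2a_*$. Since $\Lambda\le\sqrt n$ and $\beta>1/2$, we have $a\to0$. The models constructed below therefore satisfy (A.1)–(A.5) and $|Y|\le L$. By Proposition 1(ii), it suffices to make $\hat\ell_1$ smaller than a prescribed multiple of $\Lambda$. By passing to subsequences, we may treat the cases below separately.

If the first term of (2.1) is the largest, use the bump (S.15). For small $c_2$, Proposition 2(i) gives $\hat\ell_1=O(\log n)=o(\Lambda)$ with probability tending to one.

Otherwise, define $w$, $h_0$ and $N$ from $a$ as in Section S.2. Then $N\to\infty$, and $N/\Lambda$ is as small as we wish when $c_2$ is small. We shall construct $f$ with $\|f\|_\infty\sim a$ for which $\hat h\le Mh_0$, where the constant $M$ does not depend on $c_2$. Lemma 1(c) then gives $\hat\ell_1\le C(MN+\log n)$, which suffices.

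Let $e_\nu(x)=\sin(4\pi\nu x)$ for integers $\nu\ge1$. These functions are orthogonal on $[1/4,3/4]$, and on that interval $T_he_\nu=\widetilde K(4\pi\nu h)e_\nu$ for $h\le1/4$. If $f$ is a combination of them in which $e_\nu$ has coefficient $\alpha$, then (S.10) gives
$$
B(h)\ge c\alpha^2\min\{(\nu h)^4,1\},\qquad h\le1/4. \tag{S.16}
$$

*Case 1: $\beta<2$ and $h_0=h_{\rm in}$.* Here $nh_0^{2\beta+1}=L^{-2}$. Take
$$
f=ae_1+c\nu^{-\beta}e_\nu,\qquad \nu=\lceil1/(Mh_0)\rceil .
$$
For small $c$, $f\in\Sigma(\beta,L)$. By (S.8), $\nu^{-\beta}=o(a)$, so $\|f\|_\infty\sim a$. For $Mh_0\le h\le1/4$, (S.16) gives $nB(h)\ge cM^{2\beta}/h_0$.

*Case 2: $\beta\ge2$ or $h_0=h_{\rm bd}$.* Take $f=ae_\nu$ with $\nu=\lfloor c/w\rfloor$. For small $c$, $f\in\Sigma(\beta,L)$.

If $\nu h\le1/16$, then $8a\nu x\le f(x)\le4\pi a\nu x$ on $[0,2h]$. Hence $T_hf-f\ge ca\nu h$ on $[0,c'h]$ for a small $c'$, and so $B(h)\ge ca^2\nu^2h^3$. Together with (S.16), this gives
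$$
B(h)\ge ca^2\min\{(h/w)^4+h^3/w^2,\ 1\},\qquad h\le1/4 .
$$
By the equations defining $h_{\rm in}$ and $h_{\rm bd}$, we obtain $nB(h)\ge c\min(M^3,N)/h_0$ for $Mh_0\le h\le1/4$.

It remains to treat $h>1/4$. In both cases,
$$
Ca\sqrt{B(h)}\ge\int_0^1d_h\,f\,(f-T_hf)=\frac12\int_0^1\!\!\int_0^1K_h(x-y)\{f(x)-f(y)\}^2\,dx\,dy\ge ca^2,
$$
because $K_h(x-y)\ge c$ for $|x-y|\le1/8$. Thus $nB(h)\ge cN/h_0$ for these $h$.

For large $M$, every $h\ge Mh_0$ therefore violates (S.9). Hence $\hat h<Mh_0$ with probability tending to one, as required. ∎

**Maximizing over observed values.** Restricting $x$ to the design points preserves all upper bounds on the statistics. The proof of Theorem 2(ii) already uses a design point. Every other lower bound applies Lemma 1(c) at a point where $|T_hf|\ge c\|f\|_\infty$, with $nh/t$ larger than any prescribed constant. By (S.2), a design point lies within $Ct/n$ of that point. Since $T_hf$ has Lipschitz constant at most $C\|f\|_\infty/h$, the same lower bound holds at the design point, up to a constant factor.
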